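# Guaranteed Length Generalization of Selective Linear Recurrences via Finite-Dimensional Interpolation Theory

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sequence models with input-dependent linear state updates are routinely run on sequences longer than those seen in training. Existing guarantees for this practice typically require zero training error, strict contraction, or time-invariant transitions. We remove these requirements and determine how much a nonzero training error can be amplified. Let $r$ be the joint state dimension of a model and its target, and assume only that their discrepancy does not grow exponentially. For every $L^p$ loss, training length $L\ge 2r$ and test length $T\ge L$, the worst-case ratio of test risk to training risk is $(T/L)^{r-1}$ up to a factor $e^{O(r)}$. For $T=L+h\le 2L$, its logarithm has order $r^2/L+r\sqrt{h/L}$, up to an additive $O(\log r)$. For the squared loss we determine this logarithm up to a constant factor, which shows that the guaranteed horizon is $\Theta(L/r^2)$. No bound depends on the weights, the alphabet or a forgetting rate. The proofs rest on showing that the $K$-functional of any two norms on an $r$-dimensional space bends at no more than $r$ scales.

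## I. Introduction

Linear recurrences in which each token selects the matrix that updates a hidden state appear throughout sequence modeling. Examples include selective state space layers [1], delta-rule linear attention [2], weighted automata [3] and observable operator models [4]. These models are fitted on sequences of bounded length and then applied to longer ones. Their accuracy can deteriorate once the training length is passed [5], and the training length needed to prevent this has been observed to grow with the state size [6]. It is therefore a basic question what a small error up to length $L$ implies at length $T>L$.

The classical answer concerns exact agreement. Two weighted automata with $r$ states in total that agree on all words shorter than $r$ agree on all words [3], [7]. Several recent length generalization theorems are also of this kind [8], [9]. A trained model, however, matches its target only approximately.

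Guarantees that tolerate error are available in two main situations. (1) If the transitions are strict contractions, errors stay bounded [10], but the bounds degenerate as the model approaches counting, rotation or permanent memory. (2) If the transition is independent of the input, the error is an exponential sum and scalar extrapolation inequalities apply [11]–[14]. Neither argument handles products of noncommuting matrices without a decay rate. To our knowledge, the worst-case error amplification of such recurrences has not been determined.

We determine it using real interpolation of norms. In the worst case, arbitrary input dependence amplifies errors no more than a single Jordan block does, up to the constants and logarithmic terms stated below. The paper makes three contributions.

- We bound the transient growth of a recurrence that expands one norm by a limited factor and does not expand a second norm. The bound is independent of the distortion between the two norms.
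- We obtain the exact exponent $r-1$ of long-range error amplification for all $L^p$ losses, including worst-case error over words.
- We obtain matching short-range bounds. For the squared loss, the risk is guaranteed to stay within a factor of two for $\Theta(L/r^2)$ further positions.

Section II reviews earlier work. Section III develops the interpolation theory, Section IV applies it to length generalization, and Section V concludes. All proofs follow in the supplementary material.

## II. Related Works

### A. Length generalization theory

Ahuja and Mansouri [8] prove length generalization for several architectures at zero population loss. Chen, Ma and Li [9] bound the training length needed for exact identification. Izzo, Nichani and Lee [15] give quantitative bounds for transformers. For time-invariant linear recurrent networks, Cohen-Karlik et al. [16] and Kamber and Parhi [17] study how training affects extrapolation. Mohri [10] gives length-independent bounds for contractive rational recurrences. Our results hold for every model with small training risk, however it was obtained.

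### B. Extrapolation inequalities and matrix products

Turán's method [11] controls an exponential sum outside an interval. Coppersmith and Rivlin [12] identify the scale $e^{\Theta(r^2/L)}$ for polynomials bounded at $L$ equispaced points. Erdélyi [13] proves endpoint inequalities for exponential sums, and Zhang [14] obtains optimal extrapolation bounds for sparse Fourier sums. These are the closest predecessors of our theorems, and they correspond to a single transition matrix.

For a fixed marginally stable family of matrices, products grow at most polynomially, with a constant depending on the family [18]. The idea of comparing a given norm with a nearly invariant one appears in inequalities of Bochi [19] and Morris [20].

We use three further ideas from the literature. The $K$-functional, and the subtraction of two of its optimal decompositions, are standard in interpolation theory [21]. Spreading an unobserved terminal block over its shifts is used to bound forecast horizons in [22], [23]. Our volume potential extends the log-determinant potential of online regression and linear bandits [24].

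## III. Finite-Dimensional Interpolation

### A. K-Functional Framework

Throughout, $r\ge2$ and $V$ is a nonzero real vector space of dimension at most $r$. The letters $c,C$ denote positive absolute constants that may change between occurrences. An inequality between seminorms holds at every vector. We write
$$(N\,\square\,N')(x)=\inf_{y+z=x}\{N(y)+N'(z)\}.$$

**Definition III.1 (Transfer operator).** A map $\mathcal S$ from seminorms on $V$ to seminorms on $V$ is a transfer operator if it is monotone, positively homogeneous, and satisfies
$$\mathcal S(N+N')\le \mathcal SN+\mathcal SN',\qquad \mathcal S(N\,\square\,N')\le \mathcal SN\,\square\,\mathcal SN'.$$

Powers and positive multiples of a transfer operator are transfer operators.

**Definition III.2 (K-functional [21]).** For norms $N_0,N_1$ on $V$ and $\lambda>0$, let $K(\lambda)=N_0\,\square\,\lambda N_1$. Its value at $x$ is written $K(\lambda,x)$.

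Each $K(\lambda)$ is a norm bounded by both $N_0$ and $\lambda N_1$. It is continuous and nondecreasing in $\lambda$, while $K(\lambda)/\lambda$ is nonincreasing. It equals $\lambda N_1$ whenever $\lambda N_1\le N_0$, hence for all small $\lambda$. It equals $N_0$ whenever $N_0\le\lambda N_1$, hence for all large $\lambda$.

### B. Bends of a Pair of Norms

**Definition III.3 (Bend number).** An interval $[\alpha,\beta]\subset(0,\infty)$ is *flat* if
$$K(\lambda)\le 10\Big(K(\alpha)+\frac{\lambda}{\beta}K(\beta)\Big)\quad\text{for all }\lambda\in[\alpha,\beta].\tag{1}$$
Otherwise it is a *bend*. The bend number of $(N_0,N_1)$ is the largest number of pairwise disjoint bends.

On a flat interval, $K(\cdot,x)$ is within a constant factor of an affine function, simultaneously for all $x$. Each additional bend requires an additional dimension.

**Lemma III.1.** Let $[\alpha_1,\beta_1],\dots,[\alpha_n,\beta_n]$ be disjoint bends in increasing order. Then $\beta_j>100\alpha_j$ for every $j$, and $N_0\le4\beta_nN_1$ on some $n$-dimensional subspace. In particular, the bend number is at most $r$.

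### C. Transient Growth Guarantee

**Theorem III.1.** Let $\mathcal S$ be a transfer operator with $\mathcal SN_0\le aN_0$ and $\mathcal SN_1\le N_1$, where $a\ge1$. If the bend number of $(N_0,N_1)$ is at most $k$, then for all $\varepsilon\in(0,1]$ and integers $n\ge0$,
$$\mathcal S^nN_0\le 200\Big(\frac{200a}{\varepsilon}\Big)^{k-1}(1+\varepsilon)^nN_0.\tag{2}$$

The norm $N_1$ certifies stability, but it may be arbitrarily distorted relative to $N_0$. The theorem replaces that distortion by the bend number.

## IV. Length Generalization

### A. Error Sequences

Fix $p\in[1,\infty]$ and a $\sigma$-finite measure $\pi$ on a set of tokens.

**Definition IV.1 (Admissible error sequence).** Let $A(u)\in\mathbb R^{r\times r}$ be measurable with $\|A(\cdot)\|\in L^p(\pi)$. Let $x_0\in\mathbb R^r$, and let $\nu_0$ be a seminorm. When $p=2$, we require $\nu_0^2$ to be a quadratic form, as it is for the squared loss. The sequence
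$$e_t=\big\|\nu_0\big(A(u_t)\cdots A(u_1)x_0\big)\big\|_{L^p(\pi^{\otimes t})},\qquad t\ge0,$$
is *admissible of order $r$* if $\limsup_t e_t^{1/t}\le1$.

**Definition IV.2 (Amplification).** The risk up to length $T$ is
$$R(T)=T^{-1/p}\|(e_t)_{0\le t<T}\|_p.$$
Let $\Lambda_p(r;L,T)$ be the smallest $\Lambda$ such that $R(T)\le\Lambda R(L)$ for all admissible sequences of order $r$, over all token spaces and measures.

A growth condition is necessary, as $e_t=\lambda^t$ with large $\lambda$ shows. Ours is qualitative and involves no bound on the weights. It covers the following cases.

1) *Selective layers.* Suppose that a model and its target have updates $x_t=A_i(u_t)x_{t-1}+b_i(u_t)$ in dimensions $d_1,d_2$, and affine readouts that may depend on $u_t$. Stack both states and a constant coordinate, so that $r=d_1+d_2+1$. The output difference at position $t+1$ is a matrix $F(u_{t+1})$ applied to the stacked state at time $t$. For independent tokens with law $\pi$, let $\nu_0(x)$ be the $L^p(\pi)$ norm of $\|F(u)x\|_2$. Then $R(L)$ is the population $L^p$ error over the first $L$ positions. Admissibility holds, for example, if $\|A_i(u)\|\le1$ and the other coefficients are bounded.

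2) *Weighted automata.* Take $p=\infty$ and counting measure on a finite alphabet. For two automata with $r$ states in total, $e_t$ is their largest discrepancy on words of length $t$. It is admissible if their outputs grow subexponentially.

3) *Observable operator models.* Take $p=1$ and counting measure. For two processes with linear realizations of total dimension $r$, possibly with signed entries, $e_t$ is twice the total variation distance between their length-$t$ marginals. Admissibility is automatic.

### B. Long-Range Guarantee

Define
$$(\mathcal TN)(x)=\|N(A(u)x)\|_{L^p(\pi)},\qquad \nu_t=\mathcal T^t\nu_0,$$
so that $e_t=\nu_t(x_0)$. By Minkowski's inequality, $\mathcal T$ is a transfer operator. It also commutes with $\ell^p$ combinations of seminorms. We use the window and discounted seminorms
$$W_t=\|(\nu_j)_{0\le j<t}\|_p,\qquad Q_{t,s}=\big\|(e^{-s(j-t)_+}\nu_j)_{j\ge0}\big\|_p\quad(s>0).$$
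Supplement C reduces the state space to a space $V$ on which every $Q_{t,s}$ is a finite norm. From the definitions,
$$W_t\le Q_{t,s},\qquad \mathcal TQ_{t,s}\le e^sQ_{t,s}.\tag{3}$$

**Theorem IV.1.** For every $p\in[1,\infty]$ and $T\ge L\ge2r$,
$$W_T\le C^r(T/L)^{r-1+1/p}\,W_L\quad\text{on }V.\tag{4}$$
Moreover,
$$3^{-r}(T/L)^{r-1}\le\Lambda_p(r;L,T)\le C^r(T/L)^{r-1}.$$

Thus a training risk of $\delta C^{-r}(L/T)^{r-1}$ guarantees a test risk of at most $\delta$, and the exponent cannot be lowered. The requirement $L\ge2r$ is tight up to the factor two, since $\Lambda_p$ is infinite when $L<r$ and $T>L$.

### C. Few Bends from Shifting

Just beyond the training window, the factor $C^r$ is too large. To improve it, we move the unobserved block to a position where it changes the geometry of the window norm little. By (4), $W_t$ is a norm for $t\ge2r$, so we may define the nondecreasing potential
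$$D(t)=-\log\operatorname{vol}\{x\in V:W_t(x)\le1\}.$$
Put $\ell=1$ if $p=2$, and $\ell=1+\log r$ otherwise.

**Lemma IV.1.** (a) If $\gamma\ge1$ and $W_{t+h}\le\gamma W_t$, then $W_{t'+h}\le\gamma W_{t'}$ for all $t'\ge t$.

(b) For integers $L\ge8r$ and $H\ge1$, some integer $t\in[L/2,3L/4]$ satisfies
$$D(t+H)-D(t)\le Cr^2H/L.$$

**Lemma IV.2.** Let $t\ge2r$, and suppose that the norms $N_0,N_1$ satisfy $W_t\le N_0\le N_1\le2W_{t+H}$. Their bend number is at most
$$C\big(\ell+\sqrt{D(t+H)-D(t)}\big).$$

The square root allows a growth bound at one scale to be fed into Theorem III.1 at the next finer scale without loss in the constant.

**Proposition IV.1.** There is an absolute constant $M$ with the following property. If $L\ge2r$ and $m\ge1$ are integers with $\xi:=r^2m/L\ge\ell$, then
$$W_{L+h}\le\exp(M\xi+h/m)\,W_L\quad\text{for all integers }h\ge0.\tag{5}$$

### D. Short-Range Guarantee

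**Theorem IV.2.** Let $L\ge2r$ and $1\le h\le L$, and put
$$\Gamma=\frac{r^2}{L}+r\sqrt{\frac hL}.$$
For every $p\in[1,\infty]$,
$$c\Gamma-C\log r\le\log\Lambda_p(r;L,L+h)\le C\Gamma+C\log r.\tag{6}$$
For the squared loss,
$$c\min\Big\{\Gamma,\frac{r^2h}{L}\Big\}\le\log\Lambda_2(r;L,L+h)\le C\min\Big\{\Gamma,\frac{r^2h}{L}\Big\}.\tag{7}$$
For $p=\infty$, the term $\log r$ cannot be removed from the upper bound in (6).

**Corollary IV.1.** Let $p=2$, $L\ge2r$ and $1\le h\le L$. If $h\le cL/r^2$, every admissible sequence satisfies $R(L+h)\le2R(L)$. If $h>15L/r^2$, some admissible sequence violates this inequality.

Exact identification therefore needs a training length of order $r$, whereas stable prediction of even one further position needs order $r^2$. The lower bounds in Theorem IV.1, (6), (7) and the corollary already hold for time-invariant diagonal transitions with entries in $(0,1)$.

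### E. Comparison with the Scalar Reduction

For $p=2$, the sequence $e_t^2$ satisfies a scalar linear recurrence of order at most $r(r+1)/2$, since second moments evolve linearly. One could apply scalar extrapolation inequalities to it. Our results improve on this route in three respects.

1) *Amplification.* The scalar route gives $e^{O(r^2)}$ when the length is doubled. Theorem IV.1 gives $e^{O(r)}$.

2) *Training length and horizon.* The scalar route needs $L$ of order $r^2$ for any finite bound, and yields a horizon of order $L/r^4$ at best. We need $L\ge2r$ and obtain $L/r^2$.

3) *Loss functions.* The second-moment reduction does not preserve worst-case error or total variation. Theorem IV.1 and (6) cover both.

## V. Conclusion and Future Directions

We have determined the worst-case error amplification of input-dependent linear recurrences, with the exact long-range exponent and the correct order of the stable horizon for the squared loss.

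The theorems concern population risk and a single recurrent layer with an affine readout. Deep stacks with nonlinear mixing are not covered. The optimal absolute constants, and the behavior for $r\le L<2r$, also remain open. Since (2) depends on the bend number and not directly on the dimension, it would be useful to know when training keeps this number small.

## Supplementary Material

### A. Proof of Lemma III.1

For each bend, choose $x_j$ and $\mu_j\in[\alpha_j,\beta_j]$ with
$$K(\mu_j,x_j)=1,\qquad K(\alpha_j,x_j)+\frac{\mu_j}{\beta_j}K(\beta_j,x_j)<\frac1{10}.$$
The monotonicity of $K(\lambda)/\lambda$ and $K(\lambda)$ gives $\mu_j>10\alpha_j$ and $\beta_j>10\mu_j$. This proves the first assertion.

Take optimal decompositions $x_j=y+z$ at $\alpha_j$ and $x_j=y'+z'$ at $\beta_j$. Put $v_j=y'-y=z-z'$. Then $N_0(v_j)\le2K(\beta_j,x_j)$ and $N_1(v_j)\le2K(\alpha_j,x_j)/\alpha_j$. Also, $x_j-v_j=y+z'$ has $K(\mu_j)$-norm less than $1/10$. Hence
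$$N_0(v_j)\le\frac{\beta_j}{5\mu_j},\qquad N_1(v_j)\le\frac1{5\alpha_j},\qquad K(\mu_j,v_j)\ge\frac9{10}.$$

Define $w_1=1$ and $w_{j+1}=w_j\beta_j/\mu_j$. Then $w_{j+1}\ge10w_j$, and for $j<n$,
$$\frac{w_{j+1}}{\alpha_{j+1}}\le\frac{w_j}{\mu_j}\le\frac{w_j}{10\alpha_j}.$$
In particular, $w_j/\mu_j$ is decreasing.

Consider $x=\sum_jc_jv_j$ with coefficients not all zero. Rescale so that $\max_j|c_j|/w_j=1$, and let $i$ attain the maximum. Summing two geometric series gives
$$K(\mu_i,x)\ge\frac9{10}w_i-\frac15\sum_{j<i}w_{j+1}-\frac{\mu_i}5\sum_{j>i}\frac{w_j}{\alpha_j}\ge\Big(\frac9{10}-\frac25-\frac25\Big)w_i=\frac{w_i}{10}.$$
Thus the $v_j$ are linearly independent, and $N_1(x)\ge w_i/(10\mu_i)\ge w_n/(10\mu_n)$. Finally,
$$N_0(x)\le\frac15\sum_{j\le n}w_{j+1}\le\frac25\,\frac{\beta_nw_n}{\mu_n}\le4\beta_nN_1(x).\qquad\blacksquare$$

### B. Proof of Theorem III.1

*Step 1: Locating the bends.* A bend exists, since otherwise letting $\alpha\to0$ and $\beta\to\infty$ in (1) would give $K=0$. Put $\kappa_0=0$. While $(\kappa_j,\infty)$ contains a bend, let $\kappa_{j+1}$ be the infimum of the right endpoints of such bends. We have $\kappa_1>0$ because $K$ is linear near zero, and $\kappa_{j+1}\ge100\kappa_j$ by Lemma III.1.

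If $\kappa_1,\dots,\kappa_n$ are defined, there are $n$ disjoint bends. To see this, choose a bend in $(\kappa_{n-1},\infty)$, then a bend in $(\kappa_{n-2},\infty)$ that ends before the first begins, and continue backwards. The construction therefore stops after at most $k$ points. Since the right side of (2) increases with $k$, we may assume that there are exactly $k$.

Every compact interval avoiding these points is flat. By continuity, each gap $[\kappa_j,\kappa_{j+1}]$ with $1\le j<k$ is flat. In (1), let $\alpha\to0$ and $\beta\uparrow\kappa_1$ with $\lambda$ small. Then let $\alpha\downarrow\kappa_k$ and $\beta\to\infty$ with $\lambda$ large. These two limits give
$$\kappa_1N_1\le10N_0,\qquad N_0\le10K(\kappa_k).\tag{8}$$

*Step 2: Crossing a long gap.* Put $\rho=200a/\varepsilon$. Among the $k-1$ gaps, list those with endpoint ratio greater than $\rho$ as $[\alpha_i,\beta_i]$, $1\le i\le q$, in increasing order. Set $\beta_0=\kappa_1$ and $\lambda_i=\beta_i/10$ for $0\le i\le q$. By (8), $K(\lambda_0)=\lambda_0N_1$, so $\mathcal SK(\lambda_0)\le K(\lambda_0)$.

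For $i\ge1$, Definition III.1 gives $\mathcal SK(\lambda_i)\le aK(\lambda_i/a)$, and $\lambda_i/a\in[\alpha_i,\beta_i]$. Let $x=y+z$ be optimal at $\lambda_i$. Applying flatness to $y$, we obtain
$$\begin{aligned}
aK(\lambda_i/a,x)&\le aK(\lambda_i/a,y)+\lambda_iN_1(z)\\
&\le10aK(\alpha_i,y)+N_0(y)+\lambda_iN_1(z)\\
&\le10aK(\alpha_i,x)+10a\alpha_iN_1(z)+K(\lambda_i,x).
\end{aligned}$$
Here $10a\alpha_i\le\varepsilon\lambda_i/2$. Also $K(\alpha_i)\le(\alpha_i/\lambda_{i-1})K(\lambda_{i-1})$, because $\alpha_i\ge\beta_{i-1}>\lambda_{i-1}$. Therefore
$$\mathcal SK(\lambda_i)\le\Big(1+\frac\varepsilon2\Big)K(\lambda_i)+\frac\varepsilon2\,\frac{\rho\alpha_i}{\beta_{i-1}}K(\lambda_{i-1}).\tag{9}$$

*Step 3: A Lyapunov norm.* Define
$$\omega_0=1,\qquad\omega_i=\omega_{i-1}\frac{\beta_{i-1}}{\rho\alpha_i},\qquad N=\sum_{i=0}^q\omega_iK(\lambda_i).$$
By (9), $\mathcal SN\le(1+\varepsilon)N$. Since $\omega_i\le\rho^{-i}$, we have $N\le2N_0$. By (8),
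$$N\ge\omega_q\frac{\lambda_q}{\kappa_k}K(\kappa_k)\ge\frac{\omega_q\beta_q}{100\kappa_k}N_0.$$
The number $\kappa_k/(\omega_q\beta_q)$ equals $\rho^q$ times the product of the endpoint ratios of the other $k-1-q$ gaps. It is thus at most $\rho^{k-1}$. Consequently,
$$\mathcal S^nN_0\le100\rho^{k-1}\mathcal S^nN\le200\rho^{k-1}(1+\varepsilon)^nN_0.\qquad\blacksquare$$

### C. Proof of the Upper Bounds in Theorem IV.1

*Reduction of the state space.* Consider the subspaces
$$U=\{x:\limsup_t\nu_t(x)^{1/t}\le1\},\qquad Z=\{x:\nu_t(x)=0\text{ for all }t\}.$$
We have $Z\subseteq U$ and $x_0\in U$. For $x\in U$ and $0<\theta<1$,
$$\Big\|\sum_t\theta^t\nu_t(A(u)x)\Big\|_{L^p(\pi)}\le\sum_t\theta^t\nu_{t+1}(x)<\infty.$$
Using a sequence $\theta\uparrow1$ and a basis of $U$, we see that $A(u)U\subseteq U$ for almost every $u$. Likewise, $\nu_{t+1}=\mathcal T\nu_t$ shows that $A(u)Z\subseteq Z$ almost everywhere. All objects therefore descend to $V=U/Z$, where each $Q_{t,s}$ is a finite norm. If $V=\{0\}$, all errors vanish and there is nothing to prove.

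*Growth estimate.* Set $a=800$ and $m=\lfloor L/(2r)\rfloor\ge L/(4r)$. Choose $s$ with $e^{sm}=a$, and put $N_0=Q_{0,s}$. For $\sigma>0$, (3) allows us to apply Theorem III.1 with $N_1=Q_{0,\sigma}$, $\mathcal S=e^{-\sigma m}\mathcal T^m$ and $k=r$. Letting $\sigma\to0$ gives
$$\mathcal T^{mn}N_0\le200(200a/\varepsilon)^{r-1}(1+\varepsilon)^nN_0.\tag{10}$$

The $\ell^p$ norm of the terms of $N_0$ at times $j\ge2rm$ equals $a^{-2r}\mathcal T^{2rm}N_0$. By (10) with $\varepsilon=1$, this is at most $a^{-1}(800/a)^rN_0\le N_0/2$. Since $2rm\le L$, we conclude that $N_0\le2W_L$.

The block $(\nu_j)_{mn\le j<m(n+1)}$ has $\ell^p$ norm $\mathcal T^{mn}W_m\le a\mathcal T^{mn}N_0$. At most $8rT/L$ blocks meet $[0,T)$, and each has $n\le4rT/L$. Taking $\varepsilon=L/T$ in (10) yields
$$W_T\le(8rT/L)^{1/p}\cdot400a\,(200aT/L)^{r-1}e^{4r}\,W_L.$$
This is (4). Evaluating at $x_0$ gives the upper bound on $\Lambda_p$. $\blacksquare$

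### D. Proofs of Lemmas IV.1 and IV.2

*Lemma IV.1.* Part (a) follows by induction from the identity $W_{t+1}=\|(\nu_0,\mathcal TW_t)\|_p$.

For (b), inequality (4) gives
$$D(L+H)-D(\lceil L/2\rceil)\le Cr^2(1+H/L).$$
Sum $D(t+H)-D(t)$ over the integers $t\in[L/2,3L/4]$, of which there are at least $L/8$. Each one-step increment of $D$ is counted at most $\min\{H,L\}$ times. The sum is therefore at most $Cr^2H$, and its smallest term satisfies the claim. $\blacksquare$

*Lemma IV.2.* Write $\Delta=D(t+H)-D(t)$. Take $k$ disjoint bends $[\alpha_i,\beta_i]$ in increasing order. We may assume $k\ge4$, and we put $j=\lfloor k/2\rfloor$.

Since $N_0\le N_1$, the $K$-functional is constant on $[1,\infty)$, so $\alpha_k<1$. The inequalities $\alpha_{i+1}>\beta_i>100\alpha_i$ then give $\beta_j\le100^{1-j}$. Applying Lemma III.1 to the first $j$ bends, we find a $j$-dimensional subspace $E$ on which
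$$\theta W_t\le W_{t+H},\qquad\theta=100^{j-1}/8.$$

If $p=2$, both window norms are Euclidean. All singular values of $W_{t+H}$ relative to $W_t$ are at least one, and by the min–max principle at least $j$ of them are at least $\theta$. Their product is $e^\Delta$. Hence $j\log\theta\le\Delta$, and $k\le C(1+\sqrt\Delta)$.

For general $p$, let $B\supseteq B'$ be the unit balls of $W_t$ and $W_{t+H}$, and put $\tau=1/(2r)$. Convexity gives
$$B\supseteq(1-\tau)B'+\tau\theta(B'\cap E).$$
Let $\Pi$ be the quotient map onto $V/E$. With compatibly normalized volumes, Fubini's theorem gives
$$\operatorname{vol}B\ge(1-\tau)^r(\tau\theta)^j\operatorname{vol}(\Pi B')\operatorname{vol}(B'\cap E)\ge\tfrac12(\tau\theta)^j\operatorname{vol}B'.$$
The last step uses Brunn's theorem: among parallel sections of a symmetric convex body, the central one has the largest volume. Thus $j\log(\theta/(2r))\le\Delta+\log2$, and $k\le C(1+\log r+\sqrt\Delta)$. $\blacksquare$

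### E. Proofs of Proposition IV.1 and the Upper Bounds in Theorem IV.2

We take $M$ to be a sufficiently large absolute constant. The constants $C$ in the proof of the proposition do not depend on $M$.

*Base case.* By (4) and $\log(1+x)\le\sqrt x$,
$$\log\sup_{x\ne0}\frac{W_{L+h}(x)}{W_L(x)}\le Cr+r\sqrt{h/L}\le Cr+\xi+h/m.$$
This proves (5) when $\xi\ge r/\sqrt M$.

*Inductive step.* Suppose that $\ell\le\xi<r/\sqrt M$. Then $L>\sqrt M\,rm\ge8r$. The pair $(\lceil L/2\rceil,4m)$ has a parameter between $4\xi$ and $8\xi$. By downward induction on $\lfloor\log_4\xi\rfloor$, we may assume (5) for that pair. Lemma IV.1(a) then gives
$$W_{t+h}\le\exp\big(8M\xi+h/(4m)\big)W_t\qquad(t\ge L/2,\ h\ge0).\tag{11}$$

Put $n_0=\lceil40M\xi\rceil$ and $H=mn_0$. By Lemma IV.1(b), choose $t\in[L/2,3L/4]$ with
$$D(t+H)-D(t)\le CM\xi^2.$$
Set $N_0=Q_{t,1/m}$ and $N_1=Q_{t,1/(2m)}$. By (11), the terms of $N_1$ at times $j\ge t+H$ have $\ell^p$ norm at most
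$$\sum_{n\ge n_0}e^{-n/2}W_{t+m(n+1)}\le6e^{8M\xi-n_0/4}W_t\le W_t.$$
Hence $W_t\le N_0\le N_1\le2W_{t+H}$. By Lemma IV.2 and $\xi\ge\ell$, the bend number $k$ of this pair satisfies $1\le k\le C\sqrt M\,\xi$.

Apply Theorem III.1 with $\mathcal S=e^{-1/2}\mathcal T^m$, $a=e^{1/2}$ and $\varepsilon=1/4$. It gives
$$\mathcal T^{mn}N_0\le C^ke^{3n/4}N_0.$$
The block norm $b_n=\|(\nu_{t+mn+j})_{0\le j<m}\|_p$ satisfies $b_n=\mathcal T^{mn}b_0\le e\,\mathcal T^{mn}N_0$. There is therefore a positive integer $n_1\le Ck$ with
$$\sum_{n\ge n_1}e^{-n}b_n\le N_0/2.$$
The left side bounds the terms of $N_0$ from time $t_1=t+mn_1$ onward. Thus $N_0\le2W_{t_1}$, and for every $h\ge0$,
$$W_{t_1+h}\le e^{n_1+h/m}N_0\le\exp\big(C\sqrt M\,\xi+h/m\big)W_{t_1}.\tag{12}$$
Moreover,
$$mn_1\le C\sqrt M\,\xi m=C\sqrt M\,\xi^2L/r^2\le CL/\sqrt M\le L/4.$$
So $t_1\le L$, and Lemma IV.1(a) moves (12) from $t_1$ to $L$. Since $C\sqrt M\le M$, this proves (5). $\blacksquare$

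*Upper bounds in Theorem IV.2.* Choose
$$m=\big\lceil \ell L/r^2+\sqrt{hL}/r\big\rceil.$$
Then $\ell\le\xi\le\ell+\Gamma$ and $h/m\le\Gamma$. Proposition IV.1 gives $\log\Lambda_p\le C(\ell+\Gamma)$, which is the upper bound in (6).

Let $p=2$ and $L\ge8r$. The relative singular values used in Supplement D are all at least one, so $W_{t+h}\le e^{D(t+h)-D(t)}W_t$. Both parts of Lemma IV.1 now give $\log\Lambda_2\le Cr^2h/L$. For $L<8r$, the same bound follows from Theorem IV.1.

If $r^2h/L\le1$, then $r^2h/L\le\Gamma$. Otherwise $\Gamma\ge1=\ell$. In both cases the upper bound in (7) follows. $\blacksquare$

### F. Proofs of the Lower Bounds and Corollary IV.1

For a polynomial $P$ of degree less than $r$, the sequence $e_t=|P(t)|$ is admissible of order $r$. To realize it, use one token of mass one, the shift on the space of such polynomials, and the seminorm $P\mapsto|P(0)|$. Furthermore,
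$$e^{-\delta t}P\big((1-e^{-\delta t})/\delta\big)\longrightarrow P(t)\qquad(\delta\downarrow0),$$
and the left side is a combination of $e^{-\delta t},\dots,e^{-r\delta t}$. Each polynomial example is therefore a limit of strictly stable diagonal examples.

*Long range.* For $P(t)=t^{r-1}$, we have $R(L)\le L^{r-1}$ and $R(T)\ge\frac12(T/3)^{r-1}$. This proves the lower bound in Theorem IV.1. If $L<r$, the polynomial $\prod_{0\le j<L}(t-j)$ shows that $\Lambda_p=\infty$ for $T>L$.

*Short range, $p=2$.* Put $z=r^2h/L$. Let $g_0,g_1,\dots$ be the orthonormal polynomials for counting measure on $\{0,\dots,L-1\}$, with positive leading coefficients. Their zeros lie in $[0,L-1]$. The monic polynomial of degree $j$ has squared norm $c_j\prod_{i=-j}^j(L+i)$, with $c_j$ independent of $L$ [25, §2.8].

For $n\le r$, put $S_n=\sum_{j<n}g_j(L)^2$. Adding the point $L$ is a rank-one update of the Gram matrix of $1,t,\dots,t^{n-1}$. Comparing determinants gives
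$$1+S_n=\prod_{j<n}\frac{L+1+j}{L-j}\ge\exp\Big(\frac{n^2}{L+n}\Big)\ge\exp\Big(\frac{2n^2}{3L}\Big).$$
The polynomial $P_n=S_n^{-1/2}\sum_{j<n}g_j(L)g_j$ satisfies $\sum_{t<L}P_n(t)^2=1$. It also satisfies $P_n(t)^2\ge S_n$ for $t\ge L$, since every $g_j$ is positive and nondecreasing there. Hence $\Lambda_2^2\ge(1+hS_r)/(1+h/L)$. Using $h/L\le\min\{1,z/4\}$, we obtain
$$\Lambda_2^2\ge1+z/5,\qquad\Lambda_2^2\ge\tfrac12e^{2r^2/(3L)}.\tag{13}$$

Let $Y(t)$ be the Chebyshev polynomial of degree $\lfloor r/2\rfloor$ evaluated at $t/(L-1)$. Then $|Y|\le1$ on the training window. At the at least $h/2$ points $t=L-1+j$ with $h/2\le j\le h$, we have $Y(t)\ge\frac12e^{c\sqrt z}$. The product $P_{\lceil r/2\rceil}Y$ has degree $r-1$, and $S_{\lceil r/2\rceil}\ge r^2/(6L)$. Thus
$$\Lambda_2^2\ge cz\,e^{c\sqrt z}.\tag{14}$$

If $z$ exceeds a large absolute constant, (14) and the second bound in (13) give $\log\Lambda_2\ge c\Gamma$. Otherwise the first bound in (13) gives $\log\Lambda_2\ge cz$. This proves (7). Its upper bound and the first bound in (13) prove Corollary IV.1.

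*Short range, general $p$.* If $z<1$, then $\Gamma\le2$, and the lower bound in (6) follows from $\Lambda_p\ge1$. If $z\ge1$, the polynomial $Y$ gives
$$\Lambda_p\ge\tfrac12\big(h/(4L)\big)^{1/p}e^{c\sqrt z}\ge e^{c\sqrt z}/(8r^2).$$
This suffices when $L>r^2$. When $L\le r^2$, the averaged $\ell^p$ and $\ell^2$ norms on at most $2L$ points differ by a factor at most $\sqrt2\,r$. The example $P_r$ and (13) then also give $\log\Lambda_p\ge r^2/(3L)-C\log r$. Averaging the two logarithmic bounds proves (6).

*Necessity of the logarithm.* Let $p=\infty$, $L=r^2$ and $h=1$, so that $\Gamma=2$. Consider
$$e_t=\Big|\sum_{i=1}^{\lfloor r/2\rfloor}\cos\big(\phi_i(t-L)\big)\Big|,$$
which is realized by planar rotations. Choose the $\phi_i$ independently and uniformly in $[0,2\pi]$. By Hoeffding's inequality and a union bound, some choice has $\max_{t<L}e_t\le C\sqrt{r\log r}$. Since $e_L=\lfloor r/2\rfloor$, we get $\Lambda_\infty\ge c\sqrt{r/\log r}$. $\blacksquare$

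## References

[1] A. Gu and T. Dao, "Mamba: Linear-time sequence modeling with selective state spaces," *COLM*, 2024.

[2] S. Yang, B. Wang, Y. Zhang, Y. Shen and Y. Kim, "Parallelizing linear transformers with the delta rule over sequence length," *NeurIPS*, 2024.

[3] M. P. Schützenberger, "On the definition of a family of automata," *Information and Control*, 1961.

[4] H. Jaeger, "Observable operator models for discrete stochastic time series," *Neural Computation*, 2000.

[5] R. Buitrago Ruiz and A. Gu, "Understanding and improving length generalization in recurrent models," *ICML*, 2025.

[6] Y. Chen et al., "Stuffed Mamba: Oversized states lead to the inability to forget," arXiv:2410.07145.

[7] A. Paz, *Introduction to Probabilistic Automata*. Academic Press, 1971.

[8] K. Ahuja and A. Mansouri, "On provable length and compositional generalization," arXiv:2402.04875.

[9] T. Chen, T. Ma and Z. Li, "Non-asymptotic length generalization," *ICML*, 2025.

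[10] M. Mohri, "Rational transductors," arXiv:2602.07599.

[11] P. Turán, *On a New Method of Analysis and Its Applications*. Wiley, 1984.

[12] D. Coppersmith and T. J. Rivlin, "The growth of polynomials bounded at equally spaced points," *SIAM J. Math. Anal.*, 1992.

[13] T. Erdélyi, "Inequalities for exponential sums," *Sbornik: Mathematics*, 2017.

[14] R. Zhang, "Optimal extrapolation bounds for sparse Fourier sums," arXiv:2607.10501.

[15] Z. Izzo, E. Nichani and J. D. Lee, "Quantitative bounds for length generalization in transformers," preprint, 2025.

[16] E. Cohen-Karlik, I. Menuhin-Gruman, R. Giryes, N. Cohen and A. Globerson, "Learning low dimensional state spaces with overparameterized recurrent neural nets," *ICLR*, 2023.

[17] A. Kamber and R. Parhi, "Large learning rates impair length generalization," arXiv:2611.35584.

[18] R. Jungers, *The Joint Spectral Radius: Theory and Applications*. Springer, 2009.

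[19] J. Bochi, "Inequalities for numerical invariants of sets of matrices," *Linear Algebra Appl.*, 2003.

[20] I. D. Morris, "An inequality for the matrix pressure function and applications," *Adv. Math.*, 2016.

[21] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*. Springer, 1976.

[22] G. Liu and W. Zhang, "Recovery of future data via convolution nuclear norm minimization," *IEEE Trans. Inf. Theory*, 2023.

[23] H. Shu, J. Li, Y. Jin and H. Wang, "Guaranteed multidimensional time series prediction via deterministic tensor completion theory," arXiv:2501.15388.

[24] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[25] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.
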